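\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}

\title{The hypercontractive inequality for bits\\ survives quantum side information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The two-function hypercontractive inequality of Bonami, Gross and Beckner is equivalent to a linear inequality between the joint entropy of two strings of bits and their separate entropies. We prove that the latter remains true, with the same constants, when the entropies are conditioned on a finite-dimensional quantum system. This yields a hypercontractive form of Lieb's trace inequality for matrix-valued functions on the discrete cube, in the full classical range of exponents. The same lossless passage from numbers to matrices works for every pair of finite random variables of which at least one is a bit, and for Markov chains on larger finite trees whose internal vertices are bits. The proof uses the chain rule of entropy. The step of fixing the value of the side information, which is no longer possible, is replaced by an integral of triangle inequalities.
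\end{abstract}

\section{Introduction}
The subject of this paper is a matrix version of the hypercontractive inequality of Bonami \cite{Bonami}, Gross \cite{Gross} and Beckner \cite{Beckner}, which has been a basic tool in the study of Boolean functions since the work of Kahn, Kalai and Linial \cite{KKL}. Our starting point is Friedgut's information-theoretic proof of that inequality \cite{Friedgut}.

Let $\eps\in[0,1]$. Two uniform strings $X,Y\in\{0,1\}^n$ form an \emph{$\eps$-correlated pair} if the pairs $(X_i,Y_i)$ are independent and $\Pr[X_i=Y_i]=\frac{1+\eps}{2}$. Write
\[
|f|_p=\big(\E[f(X)^p]\big)^{1/p}.
\]
The two-function form of the inequality (see \cite[Chapter 10]{O}) says that for nonnegative $f,g$ and real $p,q\ge1$,
\begin{equation}\label{eq:scalar}
\E[f(X)g(Y)]\le |f|_p\,|g|_q\qquad\text{provided that}\quad (p-1)(q-1)\ge\eps^2 .
\end{equation}

Now let the values of $f$ and $g$ be positive $d\times d$ matrices. We keep the definition of $|f|_p$, which is then a matrix too. The obvious guess, $\E\Tr[f(X)g(Y)]\le\Tr[\,|f|_p|g|_q]$, is false for every $\eps>0$ and all exponents with $1/p+1/q>1$. Indeed, take $d=n$ and let $f(x)=g(x)$ be the projection onto the line through $((-1)^{x_i})_{i\le n}$. The left side is at least $\eps^2$, while the right side is $n^{1-1/p-1/q}$, which tends to zero. However, if one multiplies matrices by adding their logarithms, then all of \eqref{eq:scalar} survives.

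\begin{theorem}\label{thm:cube}
Let $(X,Y)$ be an $\eps$-correlated pair, and let $p,q\ge 1$ satisfy $(p-1)(q-1)\ge\eps^2$. Let $f,g$ be functions on $\{0,1\}^n$ whose values are positive definite $d\times d$ matrices, and let $L$ be Hermitian. Then
\begin{equation}\label{eq:main}
\E\Tr\exp\big(L+\log f(X)+\log g(Y)\big)\le\Tr\exp\big(L+\log|f|_p+\log|g|_q\big).
\end{equation}
\end{theorem}

\noindent{\bf Remarks:}
\begin{itemize}
\item For $d=1$ this is \eqref{eq:scalar}, so the range of exponents cannot be enlarged.
\item The two endpoints are classical. For $\eps=1$ the theorem is Lieb's concavity theorem \cite{Lieb}, in its version for two matrices. For $\eps=0$ and $p=q=1$ it is the subadditivity of matrix cumulants on which Tropp \cite{Tropp} based his concentration inequalities. In Corollary \ref{cor:walk} we extend that subadditivity to walks on the cube with $\eps$-correlated steps.
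\item The counterpart of a Boolean function is a function whose values are subspaces. For these we get a small-set expansion theorem with the classical exponent, Corollary \ref{cor:sub}.
\end{itemize}

Theorem \ref{thm:cube} is an instance of a principle that needs neither the uniform measure nor any knowledge of the best exponents. A \emph{tree of bits} is a finite tree with at least one edge and a finite alphabet $\Omega_v$ at each vertex, such that every internal vertex, and at least one vertex in all, has the alphabet $\{0,1\}$. A \emph{tree weight} is a function on $\prod_v\Omega_v$ of the form $w(x)=\prod_{uv}w_{uv}(x_u,x_v)$, with one nonnegative factor for each edge. The probability distributions that are tree weights are the Markov chains indexed by the tree. They include every joint law of a bit and another finite random variable, and the joint law of the states and the outputs of every hidden Markov model with two states and finitely many outputs.

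\begin{theorem}\label{thm:tree}
Let the probability distribution $\mu$ be a tree weight on a tree of bits, and let $1\le p_v<\infty$. Suppose that for one sample $\xi$ from $\mu$, and all nonnegative real functions $f_v$,
\begin{equation}\label{eq:hyp}
\E\prod_v f_v(\xi_v)\le\prod_v|f_v|_{p_v}.
\end{equation}
Take $n$ independent samples from $\mu$, and let $X_v\in\Omega_v^n$ be the string seen at $v$. Then for all functions $f_v$ on $\Omega_v^n$ with positive definite $d\times d$ values, and every Hermitian $L$,
\[
\E\Tr\exp\Big(L+\sum_v\log f_v(X_v)\Big)\le\Tr\exp\Big(L+\sum_v\log|f_v|_{p_v}\Big).
\]
\end{theorem}

Theorem \ref{thm:cube} follows by taking a single edge and using \eqref{eq:scalar} with $n=1$.

Friedgut \cite{Friedgut} reveals the coordinates one at a time, fixes a value of the past, and verifies an entropy inequality for the next pair of bits. In our setting the past also contains a quantum system $Q$, the space on which the matrices act. The chain rule is unaffected, but $Q$ has no value that could be fixed. This is a real obstacle: Beigi and Gohari \cite{BG} showed that conditioning on a quantum system can produce entropies that no classical conditioning produces. Our main task is to show that for the inequalities at hand this makes no difference. For two variables the outcome has the following simple form. (The conditional entropies are defined in Section \ref{sec:reduction}.)

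\begin{corollary}\label{cor:deq}
Let $X$ be a finite random variable, $Y$ a bit, and $Q$ a finite-dimensional quantum system correlated with them. There is a finite classical random variable $U$, jointly distributed with $(X,Y)$, such that
\[
H(X|U)\le H(X|Q),\qquad H(Y|U)\le H(Y|Q),\qquad H(XY|U)\ge H(XY|Q).
\]
\end{corollary}

In particular, the Gray--Wyner region of two sources, one of them binary, does not grow when its auxiliary variable is allowed to be quantum. The question of whether such regions grow is one of the motivations of \cite{BG}.

Entropy forms of hypercontractivity go back to Ahlswede and G\'acs \cite{AG}. The duality that we use is that of Carlen and Cordero-Erausquin \cite{CCE} (see also Nair \cite{Nair}), carried over to matrices by Berta, Sutter and Walter \cite{BSW}. Matrix-valued functions on the cube have also been studied before. The inequality of Ben-Aroya, Regev and de Wolf \cite{BRW} measures them by Schatten norms, which are numbers. For the completely bounded norms considered by Beigi and King \cite{BK}, hypercontractivity with constant one was ruled out by Bardet and Rouz\'e \cite{BR}, and the example above is in the same spirit. For entropies, Gao and Rouz\'e \cite{GR} proved general inequalities with constants that do not depend on the side information, but need not be the classical ones; see also \cite{GW}. Closest to our work is that of Wang and Gohari \cite{WG}. They define the region of exponents for which the entropy inequality holds with matrices, prove that it tensorizes, and compute for $\eps$-correlated bits the strong data processing constant, which is a limiting case involving only two matrices.

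Our main outside tool is Frenkel's integral formula for relative entropy \cite{Frenkel}. It lets one replace \emph{two} matrices by a commuting pair, an idea developed in \cite{HT}, \cite{Hein} and \cite{LHC}. But a pair of bits already gives four matrices. The new step is a way of cutting the problem into two-matrix problems without any loss in the constant.

We should point out two limits of this paper. The scalar inequality \eqref{eq:hyp} is an input, and we do not reprove it. Also, we do not know whether Theorem \ref{thm:tree} and Corollary \ref{cor:deq} hold for two arbitrary variables that both take three or more values.

\section{Main Theorem}
\subsection{From matrices to entropy}\label{sec:reduction}
All logarithms are natural. For positive semidefinite matrices put $S(A)=-\Tr A\log A$ and $D(A\|B)=\Tr A(\log A-\log B)$. A \emph{state} of a finite random variable $X$ and a quantum system $Q$ is a family of positive semidefinite matrices $N_x$ whose sum $M$ has trace one. The law of $X$ is $\Pr[X=x]=\Tr N_x$, and $\E_N$ denotes expectation under this law. For an event $F$ let $N_F=\sum_{x\in F}N_x$. For functions $Y,Z$ of $X$ define
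\[
H(Q)=S(M),\qquad H(YQ)=\sum_yS(N_{Y=y}),\qquad H(Y|ZQ)=H(YZQ)-H(ZQ),
\]
and $H(Y|Q)=H(YQ)-H(Q)$. For $d=1$ these are Shannon entropies. The chain rule is immediate, and a pair $(Z,Q)$ can itself be regarded as a quantum system, described by block diagonal matrices. We use three standard facts: positivity and strong subadditivity \cite{LR}, joint convexity of relative entropy, and the Gibbs variational principle. They read
\begin{gather}
0\le H(Y|ZZ'Q)\le H(Y|ZQ),\label{eq:ssa}\\
\sum_aD(A_a\|B_a)\ge D\Big(\sum_aA_a\Big\|\sum_aB_a\Big),\label{eq:jc}\\
S(M)+\Tr ML\le\log\Tr e^L\qquad(\Tr M=1).\label{eq:gibbs}
\end{gather}
Theorem \ref{thm:tree} rests on the following statement about a single sample.

\begin{claim}\label{claim}
Let $w$ be a tree weight on a tree of bits, let $\lambda_v\ge0$, and let $C$ be real. Suppose that for every distribution of $X=(X_v)$,
\begin{equation}\label{eq:cl}
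H(X)+\E\log w(X)\le\sum_v\lambda_vH(X_v)+C.
\end{equation}
Then for every state of $X$ and $Q$,
\begin{equation}\label{eq:qu}
H(X|Q)+\E_N\log w(X)\le\sum_v\lambda_vH(X_v|Q)+C.
\end{equation}
\end{claim}

\begin{proof}[Proof of Theorem \ref{thm:tree}, assuming the claim]
Let $\mu_v$ be the marginals of $\mu$, and put $\lambda_v=1/p_v$ and $w=\mu\prod_v\mu_v^{-\lambda_v}$. (At a letter of probability zero we read the factor as $0$, and such letters are omitted from the sums below.) This is a tree weight. Given a law $\nu$ supported in the support of $\mu$, apply \eqref{eq:hyp} to $f_v=(\nu_v/\mu_v)^{\lambda_v}$. By Jensen's inequality,
\[
\sum_v\lambda_vD(\nu_v\|\mu_v)-D(\nu\|\mu)=\E_\nu\log\frac{\mu\prod_vf_v}{\nu}\le\log\E_\mu\prod_vf_v\le0 .
\]
This is \eqref{eq:cl} with $C=0$. For all other laws the left side of \eqref{eq:cl} is $-\infty$.

Next let $X=(X^1,\dots,X^n)$ consist of $n$ configurations on the tree, in an arbitrary joint state with $Q$. Extend $w,\mu,\mu_v$ to strings by taking products. Apply the claim to $X^i$ and the system $(X^{<i},Q)$, and then use \eqref{eq:ssa}:
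\[
H(X^i|X^{<i}Q)+\E_N\log w(X^i)\le\sum_v\lambda_vH(X^i_v|X^{<i}Q)\le\sum_v\lambda_vH(X_v^i|X_v^{<i}Q).
\]
Summing over $i$ shows that \eqref{eq:qu}, with $C=0$, holds for strings.

Finally, let $T$ be the left side of the inequality in the theorem, and set
\[
N_x=\frac{\mu(x)}{T}\exp\Big(L+\sum_v\log f_v(x_v)\Big),\qquad B_{v,a}=\mu_v(a)f_v(a)^{p_v}.
\]
Whenever $\mu(x)>0$ we have $\log N_x=\log w(x)-\log T+L+\sum_v\lambda_v\log B_{v,x_v}$. Multiply by $N_x$, take traces, sum over $x$, and use \eqref{eq:qu}. This gives
\[
\log T\le S(M)+\Tr ML+\sum_v\lambda_v\Big(H(X_v|Q)+\sum_a\Tr N_{X_v=a}\log B_{v,a}\Big).
\]
The expression in parentheses equals $\Tr M\log M-\sum_aD(N_{X_v=a}\|B_{v,a})$. By \eqref{eq:jc} it is at most $\Tr M\log\sum_aB_{v,a}=p_v\Tr M\log|f_v|_{p_v}$. Hence
\[
\log T\le S(M)+\Tr M\Big(L+\sum_v\log|f_v|_{p_v}\Big),
\]
and \eqref{eq:gibbs} finishes the proof.
\end{proof}

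In proving the claim we may assume that \emph{all factors $w_{uv}$ are positive and all $\lambda_v<1$}. For the first assumption, add $\delta>0$ to every factor. The difference of the two sides of \eqref{eq:cl} becomes a continuous function of the law of $X$, and it decreases to the original one as $\delta\downarrow0$. By compactness \eqref{eq:cl} holds for the new weight with $C+o(1)$, and \eqref{eq:qu} passes to the limit. For the second, suppose that $\lambda_v\ge1$. Applying \eqref{eq:cl} to the laws of $X$ given $X_v$, averaging, and adding $H(X_v)$ shows that it holds with $\lambda_v$ replaced by $1$. So it holds with $1-\delta$ in place of $\lambda_v$ and $C+\delta\log|\Omega_v|$ in place of $C$. Since $H(X_v|Q)\ge0$, it is enough to treat these parameters and let $\delta\to0$.

\subsection{The binary case}
Here we prove the claim for two bits, which is all that Theorem \ref{thm:cube} needs. Let $A_+$ be the positive part of a Hermitian matrix $A$. As $\Tr A_+=\max_{0\le\Pi\le I}\Tr\Pi A$, we have the triangle inequality
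\begin{equation}\label{eq:tri}
\Tr(A+B)_+\le\Tr A_++\Tr B_+ .
\end{equation}
For $0\le A\le B$, Frenkel's formula \cite{Frenkel} reads, after a change of variable,
\begin{equation}\label{eq:fr}
D(A\|B)=\Tr(A-B)+\int_0^1\Tr(tB-A)_+\,\frac{dt}{t}.
\end{equation}
We use it through the following known consequence. Let $h(u)=-u\log u-(1-u)\log(1-u)$.

\begin{lemma}\label{lem:model}
For positive semidefinite $A_0,A_1$ with sum $B$, there is a positive measure $\pi$ on $[0,1]$, of mass $\Tr B$, such that for all real $a_0,a_1$,
\begin{equation}\label{eq:model}
\Tr(a_0A_0+a_1A_1)_+=\int\big((1-u)a_0+ua_1\big)_+\,d\pi(u).
\end{equation}
Moreover, $S(A_0)+S(A_1)-S(B)=\int h\,d\pi$.
\end{lemma}

\begin{proof}
The function $t\mapsto\Tr(A_1-tB)_+$ is convex, equals $\Tr A_1-t\Tr B$ for $t\le0$, and vanishes for $t\ge1$. So it equals $\int(u-t)_+d\pi(u)$, where $\pi$ is its second derivative, and $\int d\pi=\Tr B$, $\int u\,d\pi=\Tr A_1$. Scaling gives \eqref{eq:model} for $a_1>a_0$. The case $a_1<a_0$ follows from $\Tr A_+=\Tr A+\Tr(-A)_+$, and the case $a_1=a_0$ is trivial. By \eqref{eq:fr} and \eqref{eq:model},
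\[
D(A_1\|B)=\int\Big(u-1+\int_u^1\frac{t-u}{t}\,dt\Big)d\pi(u)=\int u\log u\,d\pi(u).
\]
In the same way $D(A_0\|B)=\int(1-u)\log(1-u)\,d\pi(u)$. Add the two.
\end{proof}

For a bit $Y$ and a continuous function $\varphi$ on $[0,1]$ we write
\[
\varphi[Y]=\int\varphi\,d\pi,
\]
where $\pi$ is the probability measure attached to $(N_{Y=0},N_{Y=1})$. Thus $h[Y]=H(Y|Q)$. If $Q$ were classical, $\pi$ would be the law of $\Pr[Y=1|Q]$. The difficulty is that the measures of different bits come with no joint law.

To relate them we use the following functional. Fix a state and a number $R>0$. A \emph{path} is a family $g_s(x)$ of real functions of $x$ that is Lipschitz in the parameter $s\in[-R,R]$. Define
\[
V(g)=\E_N\,g_{-R}+\int_{-R}^R\Tr\Big(\sum_x\partial_sg_s(x)\,N_x\Big)_+ds .
\]
For $d=1$ this is the initial value of $s\mapsto\E g_s$ plus its total rise. In general, $V$ is positively homogeneous, and by \eqref{eq:tri}
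\begin{equation}\label{eq:sub}
V(g+\tilde g)\le V(g)+V(\tilde g).
\end{equation}
If $\tilde g$ does not depend on $s$, then $V(g+\tilde g)=V(g)+\E_N\,\tilde g$. Call a function of $s$ \emph{unimodal} if it is nondecreasing up to some point of $[-R,R]$ and nonincreasing from there on.

\begin{lemma}\label{lem:V}
Let $F_0,F_1$ be disjoint events, and let $\pi$ be the measure attached to $(N_{F_0},N_{F_1})$. Let the path $g_s$ equal $a_0(s)$ on $F_0$, $a_1(s)$ on $F_1$, and $0$ elsewhere. Put $G_s(u)=(1-u)a_0(s)+ua_1(s)$.
\begin{enumerate}
\item[(i)] $V(g)\ge\int\max_sG_s(u)\,d\pi(u)$, with equality if $s\mapsto G_s(u)$ is unimodal for every $u$.
\item[(ii)] If $a_0=\log(1-b)$ and $a_1=\log b$, where $b(s)\in(0,1)$ is smooth and nondecreasing, then
\[
V(g)\le S(N_{F_0\cup F_1})-S(N_{F_0})-S(N_{F_1}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:model} and Fubini's theorem,
\[
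V(g)=\int\Big(G_{-R}(u)+\int_{-R}^R\big(\partial_sG_s(u)\big)_+ds\Big)d\pi(u),
\]
which gives (i). In (ii), $G_s(u)$ is a concave function of $b(s)$, so it is unimodal in $s$, and it never exceeds $-h(u)$. Now use (i) and Lemma \ref{lem:model}.
\end{proof}

We come to the main computation. Let $Y$ be a bit, $X$ any finite variable, and $w(x,y)>0$. Put
\[
\ell_s(x)=\log\big(w(x,0)+w(x,1)e^s\big),\qquad K_s(y|x)=w(x,y)\,e^{sy-\ell_s(x)} .
\]
Then $K_s(\cdot|x)$ is a probability vector, and $K_s(1|x)=\partial_s\ell_s(x)$ increases with $s$. For any Lipschitz function $c$ on the real line we have the identity
\begin{equation}\label{eq:id}
\big(c(s)+sy\big)+\log w(x,y)=\big(c(s)+\ell_s(x)\big)+\log K_s(y|x).
\end{equation}
The last term is a sum of paths as in Lemma \ref{lem:V}(ii), one for each value of $x$. Hence $V(\log K)\le-H(Y|XQ)$. Apply $V$ to both sides of \eqref{eq:id}, using Lemma \ref{lem:V}(i) on the left and \eqref{eq:sub} on the right. We obtain
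\begin{equation}\label{eq:key}
H(Y|XQ)+\E_N\log w+\chi_R[Y]\le V(c+\ell),\qquad\text{where}\quad\chi_R(t)=\max_{|s|\le R}\big(c(s)+st\big).
\end{equation}
It remains to choose $c$ well, and the classical problem tells us how.

Let $X$ be a bit and $Y$ a finite variable, and let $\varphi$ be a continuous convex function of the law of $Y$. (The law of a bit is identified with the probability that it equals $1$.) Define
\begin{equation}\label{eq:W}
(W\varphi)(u)=\max\big\{H(Y|X)+\E\log w(X,Y)+\varphi(\text{law of }Y)\big\},
\end{equation}
the maximum being over the classical joint laws with $\Pr[X=1]=u$. Write $\varphi$ as the supremum of its affine minorants $\nu\mapsto\sum_y\nu(y)a(y)$, and maximize first over the law of $Y$ given $X$. This yields
\begin{equation}\label{eq:dual}
(W\varphi)(u)=\sup_a\Big\{(1-u)\log\sum_yw(0,y)e^{a(y)}+u\log\sum_yw(1,y)e^{a(y)}\Big\},
\end{equation}
where $a$ ranges over these minorants. So $W\varphi$ is a bounded supremum of affine functions, and is therefore convex and continuous on $[0,1]$.

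\begin{lemma}\label{lem:edge}
Let $X,Y$ be bits, let $w>0$, and let $\varphi$ be continuous and convex on $[0,1]$. Then in every state
\[
H(Y|XQ)+\E_N\log w+\varphi[Y]\le(W\varphi)[X].
\]
\end{lemma}

\begin{proof}
Let $\psi=W\varphi$, and choose
\[
c(s)=\min_{0\le u\le1}\big\{\psi(u)-(1-u)\ell_s(0)-u\,\ell_s(1)\big\},
\]
which is $1$-Lipschitz. Let $u(s)$ be the smallest minimizer. The affine function
\[
G_s(u)=c(s)+(1-u)\ell_s(0)+u\,\ell_s(1)
\]
lies below $\psi$ and touches it at $u(s)$. Its slope is $m(s)=\ell_s(1)-\ell_s(0)$. The derivative $m'(s)=K_s(1|1)-K_s(1|0)$ has the sign of $\det w$ for every $s$. After renaming the values of $X$ if necessary, $m$ is nondecreasing, and then so is $u(s)$.

Let $s$ be a point at which $c$ is differentiable. The function $r\mapsto G_r(u(s))$ is maximal at $r=s$, so its derivative vanishes there. Consequently, for every $u$,
\[
\partial_sG_s(u)=\big(u-u(s)\big)\,m'(s).
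\]
As $s$ grows, this is first nonnegative and then nonpositive. So $G_s(u)$ is unimodal in $s$, and Lemma \ref{lem:V}(i) gives $V(c+\ell)\le\psi[X]$.

On the other hand, if $t\mapsto a+st$ is an affine minorant of $\varphi$, then \eqref{eq:dual} shows that $a\le c(s)$. Hence, as $R\to\infty$, the functions $\chi_R$ increase to a limit that is at least $\varphi$. The lemma follows from \eqref{eq:key} by monotone convergence.
\end{proof}

Now consider Claim \ref{claim} for two bits $X,Y$, with coefficients $\lambda,\lambda'$. Take $\varphi=-\lambda'h$. The hypothesis \eqref{eq:cl} says precisely that $(1-\lambda)h+W\varphi\le C$ on $[0,1]$. By the chain rule and Lemma \ref{lem:edge},
\[
H(XY|Q)+\E_N\log w-\lambda H(X|Q)-\lambda'H(Y|Q)\le\big((1-\lambda)h+W\varphi\big)[X]\le C .
\]
This proves the claim in this case, and with it Theorem \ref{thm:cube}.

\subsection{The general (non-binary) case}
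Lemma \ref{lem:model} does not apply to a variable with more than two values. But we can learn such a variable by asking whether it exceeds $1$, whether it exceeds $2$, and so on, and for suitable paths this is enough.

\begin{lemma}\label{lem:mlr}
Let $Y$ take values in $\{1,\dots,k\}$. Let $\nu_s$ be a smooth family of positive probability vectors such that, for each $s$, $\partial_s\log\nu_s(y)$ is nondecreasing in $y$. Then $V(\log\nu(Y))\le-H(Y|Q)$.
\end{lemma}

\begin{proof}
For $j<k$ let $b_j(s)=\nu_s(Y>j)/\nu_s(Y\ge j)$. The odds $b_j/(1-b_j)=\sum_{y>j}\nu_s(y)/\nu_s(j)$ are nondecreasing in $s$, and hence so is $b_j$. Let $g^j$ be the path that equals $\log(1-b_j)$ on $\{Y=j\}$, $\log b_j$ on $\{Y>j\}$, and $0$ elsewhere. Then $\log\nu_s(Y)=\sum_jg^j_s$. By \eqref{eq:sub} and Lemma \ref{lem:V}(ii),
\[
V(\log\nu(Y))\le\sum_{j<k}\big(S(N_{Y\ge j})-S(N_{Y=j})-S(N_{Y>j})\big)=-H(Y|Q).\qedhere
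\]
\end{proof}

The next lemma takes the place of Lemma \ref{lem:edge} at the leaves.

\begin{lemma}\label{lem:leaf}
Let $X$ be a bit and $Y$ any finite variable. Let $w>0$ and $0\le\lambda<1$, and let $\varphi$ be $-\lambda$ times the Shannon entropy. Then in every state
\[
H(Y|XQ)+\E_N\log w-\lambda H(Y|Q)\le(W\varphi)[X].
\]
\end{lemma}

\begin{proof}
We use \eqref{eq:id} and \eqref{eq:key} with the roles of $X$ and $Y$ exchanged, so that now $\ell_s(y)=\log(w(0,y)+w(1,y)e^s)$ and $K_s(x|y)=w(x,y)e^{sx-\ell_s(y)}$. Put $\kappa=1-\lambda$ and
\[
c(s)=-\kappa\log\sum_ye^{\ell_s(y)/\kappa}.
\]
Then $c(s)+\ell_s(y)=\kappa\log\nu_s(y)$ for a probability vector $\nu_s$. Order the values of $Y$ so that $w(1,y)/w(0,y)$ is nondecreasing. Then $\partial_s\ell_s(y)=K_s(1|y)$ is nondecreasing in $y$ for every $s$, and Lemma \ref{lem:mlr} gives $V(c+\ell)\le-\kappa H(Y|Q)$. By the chain rule,
\[
H(X|YQ)+\kappa H(Y|Q)=H(Y|XQ)+h[X]-\lambda H(Y|Q).
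\]
So \eqref{eq:key} shows that the left side in the lemma is at most $-(h+\chi_R)[X]$. The functions $\chi_R$ increase to $\chi(u)=\sup_s(c(s)+su)$. Since $c(s)+su\le su-\ell_s(y)\le-\log\min w$ for $u\in[0,1]$, the function $\chi$ is a bounded supremum of affine functions, and so it is continuous. It therefore suffices to prove that $-h(u)-\chi(u)\le(W\varphi)(u)$ for $0<u<1$.

Under the classical law $\nu_s(y)K_s(x|y)$, the probability that $X=1$ is continuous in $s$, and tends to $0$ and $1$ as $s\to-\infty$ and $s\to\infty$. Choose $s$ for which it equals $u$. Taking expectations in \eqref{eq:id} under this law gives $c(s)+su+\E\log w=-\kappa H(Y)-H(X|Y)$. Hence
\[
(W\varphi)(u)\ge H(Y|X)+\E\log w-\lambda H(Y)=-h(u)-c(s)-su\ge-h(u)-\chi(u).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Claim \ref{claim}]
Root the tree at a vertex $o$ that carries a bit, and let $v'$ denote the parent of $v\ne o$. Every parent carries a bit. Working up from the leaves, define functions $\varphi_v$ of the law of $X_v$, and $\psi_v$ of the law of $X_{v'}$, by
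\[
\varphi_v=-\lambda_vH+\sum_{z:\,z'=v}\psi_z,\qquad\psi_v=W_v\varphi_v ,
\]
where $W_v$ is the operation \eqref{eq:W} for the weight $w_{v'v}$. By induction all these functions are continuous and convex.

Given $u\in[0,1]$, build a Markov chain on the tree as follows. Let $\Pr[X_o=1]=u$. Once the law of $X_{v'}$ is known, take the law of $X_v$ given $X_{v'}$ from a maximizer in \eqref{eq:W}. For this chain $H(X)=H(X_o)+\sum_{v\ne o}H(X_v|X_{v'})$, so unfolding the definitions and using \eqref{eq:cl} gives
\begin{equation}\label{eq:root}
h(u)+\varphi_o(u)=H(X)+\E\log w-\sum_v\lambda_vH(X_v)\le C .
\end{equation}

Now take any state. For each $v\ne o$ we have
\[
H(X_v|X_{v'}Q)+\E_N\log w_{v'v}-\lambda_vH(X_v|Q)+\sum_{z:\,z'=v}\psi_z[X_v]\le\psi_v[X_{v'}].
\]
This is Lemma \ref{lem:edge} if $v$ carries a bit. Otherwise $v$ is a leaf, the sum is empty, and it is Lemma \ref{lem:leaf}. Add these inequalities. All the terms $\psi_z$ cancel, except those for the children of $o$. By the chain rule and \eqref{eq:ssa}, $H(X|Q)\le H(X_o|Q)+\sum_{v\ne o}H(X_v|X_{v'}Q)$. Therefore
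\[
H(X|Q)+\E_N\log w-\sum_v\lambda_vH(X_v|Q)\le(h+\varphi_o)[X_o],
\]
which is at most $C$ by \eqref{eq:root}. This proves the claim, and completes the proof of Theorem \ref{thm:tree}.
\end{proof}

\subsection{Three consequences}

\begin{proof}[Proof of Corollary \ref{cor:deq}]
Let $P$ be the law of $(X,Y)$, and let $\mathcal R$ be the set of triples $(H(XY|U),H(X|U),H(Y|U))$ over all finite classical $U$. Choosing $U$ means writing $P$ as a mixture of laws $\nu$. So $\mathcal R$ is a slice of the convex hull of the graph of $\nu\mapsto(H_\nu(XY),H_\nu(X),H_\nu(Y))$, and it is compact and convex. If the corollary fails, a separating hyperplane gives $a,\lambda,\lambda'\ge0$ with
\[
\max_{r\in\mathcal R}\,(ar_0-\lambda r_1-\lambda'r_2)<aH(XY|Q)-\lambda H(X|Q)-\lambda'H(Y|Q).
\]
Taking $U=(X,Y)$ shows that $0\in\mathcal R$. Hence $a>0$, and we normalize $a=1$. The left side is the value at $P$ of the least concave majorant of the continuous function $\nu\mapsto H_\nu(XY)-\lambda H_\nu(X)-\lambda'H_\nu(Y)$. So this function has an affine majorant whose value at $P$ is smaller than the right side. Write that majorant as $\nu\mapsto-\E_\nu\log w$. Then \eqref{eq:cl} holds with $C=0$ while \eqref{eq:qu} fails, contradicting Claim \ref{claim}.
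\end{proof}

For $d=1$, the next statement is the bound on the probability of a rectangle that forms the Boolean case of \cite{Friedgut}.

\begin{corollary}\label{cor:sub}
Let $(X,Y)$ be an $\eps$-correlated pair. Let $\mathcal A_x$ and $\mathcal B_y$, for $x,y\in\{0,1\}^n$, be subspaces of $\mathbb C^d$ whose orthogonal projections $P_x,P'_y$ satisfy $\E P_X\le\alpha I$ and $\E P'_Y\le\beta I$. Then
\[
\frac1d\,\E\dim(\mathcal A_X\cap\mathcal B_Y)\le(\alpha\beta)^{\frac1{1+\eps}}.
\]
\end{corollary}

\begin{proof}
Apply \eqref{eq:main} with $L=0$, $p=q=1+\eps$, $f(x)=P_x+\delta(I-P_x)$ and $g(y)=P'_y+\delta(I-P'_y)$. The matrix $\log f(x)+\log g(y)$ vanishes on $\mathcal A_x\cap\mathcal B_y$, so the left side is at least $\E\dim(\mathcal A_X\cap\mathcal B_Y)$. The right side is at most $d\,((\alpha+\delta^p)(\beta+\delta^p))^{1/p}$. Let $\delta\to0$.
\end{proof}

The example in the introduction shows that, for $0<\eps<1$, the dimension of the intersection cannot be replaced by $\Tr P_XP'_Y$.

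Finally we turn to sums of dependent matrices. Tail bounds for bounded summands along a Markov chain with a spectral gap are known \cite{GLSS}. For the walk below, the whole cumulant bound of \cite{Tropp} carries over, with no assumption on the size of the summands.

\begin{corollary}\label{cor:walk}
Let $\eps<1$ and $\theta=\frac{1+\eps}{1-\eps}$. Let $X_1,\dots,X_k$ be a Markov chain on $\{0,1\}^n$ in which consecutive strings form $\eps$-correlated pairs. For all functions $A_1,\dots,A_k$ with Hermitian $d\times d$ values,
\[
\E\Tr\exp\Big(\sum_jA_j(X_j)\Big)\le\Tr\exp\Big(\frac1\theta\sum_j\log\E\,e^{\theta A_j(X_j)}\Big).
\]
\end{corollary}

\begin{proof}
The chain consists of $n$ independent samples of a Markov chain of bits on a path. By \eqref{eq:scalar}, the transition operator of that chain has norm one from $L^{1+\eps}$ to $L^{1+1/\eps}$. By H\"older's inequality, multiplication by a real function $f$ has norm at most $|f|_\theta$ from $L^{1+1/\eps}$ to $L^{1+\eps}$. Alternating these two bounds gives \eqref{eq:hyp} with all exponents equal to $\theta$. Apply Theorem \ref{thm:tree} to $f_j=e^{A_j}$. (If $k=1$, append a zero summand.)
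\end{proof}

\begin{thebibliography}{99}
\bibitem{AG} R. Ahlswede and P. G\'acs, Spreading of sets in product spaces and hypercontraction of the Markov operator, \emph{Ann. Probab.} 4 (1976).
\bibitem{BR} I. Bardet and C. Rouz\'e, Hypercontractivity and logarithmic Sobolev inequality for non-primitive quantum Markov semigroups and estimation of decoherence rates, \emph{Ann. Henri Poincar\'e} 23 (2022).
\bibitem{Beckner} W. Beckner, Inequalities in Fourier analysis, \emph{Ann. of Math.} 102 (1975).
\bibitem{BG} S. Beigi and A. Gohari, On dimension bounds for auxiliary quantum systems, \emph{IEEE Trans. Inform. Theory} 60 (2014).
\bibitem{BK} S. Beigi and C. King, Hypercontractivity and the logarithmic Sobolev inequality for the completely bounded norm, \emph{J. Math. Phys.} 57 (2016).
\bibitem{BRW} A. Ben-Aroya, O. Regev and R. de Wolf, A hypercontractive inequality for matrix-valued functions with applications to quantum computing and LDCs, \emph{FOCS} (2008).
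\bibitem{BSW} M. Berta, D. Sutter and M. Walter, Quantum Brascamp--Lieb dualities, \emph{Comm. Math. Phys.} 401 (2023).
\bibitem{Bonami} A. Bonami, \'Etude des coefficients de Fourier des fonctions de $L^p(G)$, \emph{Ann. Inst. Fourier} 20 (1970).
\bibitem{CCE} E. Carlen and D. Cordero-Erausquin, Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities, \emph{Geom. Funct. Anal.} 19 (2009).
\bibitem{Frenkel} P. E. Frenkel, Integral formula for quantum relative entropy implies data processing inequality, \emph{Quantum} 7 (2023), 1102.
\bibitem{Friedgut} E. Friedgut, An information-theoretic proof of a hypercontractive inequality, arXiv preprint (2015).
\bibitem{GR} L. Gao and C. Rouz\'e, Complete entropic inequalities for quantum Markov chains, \emph{Arch. Ration. Mech. Anal.} 245 (2022).
\bibitem{GW} L. Gao and L. Wang, Complete entropy contraction from conditional hyperboundedness, arXiv:2610.35863.
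\bibitem{GLSS} A. Garg, Y. T. Lee, Z. Song and N. Srivastava, A matrix expander Chernoff bound, \emph{STOC} (2018).
\bibitem{Gross} L. Gross, Logarithmic Sobolev inequalities, \emph{Amer. J. Math.} 97 (1975).
\bibitem{Hein} O. Hein\"avaara, Tracial joint spectral measures, \emph{Invent. Math.} 239 (2025).
\bibitem{HT} C. Hirche and M. Tomamichel, Quantum R\'enyi and $f$-divergences from integral representations, \emph{Comm. Math. Phys.} 405 (2024).
\bibitem{KKL} J. Kahn, G. Kalai and N. Linial, The influence of variables on Boolean functions, \emph{FOCS} (1988).
\bibitem{Lieb} E. H. Lieb, Convex trace functions and the Wigner--Yanase--Dyson conjecture, \emph{Adv. Math.} 11 (1973).
\bibitem{LR} E. H. Lieb and M. B. Ruskai, Proof of the strong subadditivity of quantum-mechanical entropy, \emph{J. Math. Phys.} 14 (1973).
\bibitem{LHC} P.-C. Liu, C. Hirche and H.-C. Cheng, Layer cake representations for quantum divergences, arXiv preprint (2025).
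\bibitem{Nair} C. Nair, Equivalent formulations of hypercontractivity using information measures, \emph{International Zurich Seminar on Communications} (2014).
\bibitem{O} R. O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press, 2014.
\bibitem{Tropp} J. A. Tropp, User-friendly tail bounds for sums of random matrices, \emph{Found. Comput. Math.} 12 (2012).
\bibitem{WG} C. Wang and A. Gohari, Ribbons from independence structure: hypercontractivity, $\Phi$-mutual information, and matrix $\Phi$-entropy, arXiv:2601.18516.
\end{thebibliography}

\end{document}
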